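\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\emp}{\varnothing}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bF}{\boldsymbol F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
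\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily A comparison principle for monotone inclusions\\
with Gaussian or Haar linear compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study finite-dimensional inclusions in which arbitrary maximally
monotone operators are coupled by independent Gaussian or Haar
orthogonal matrices. We construct an auxiliary monotone inclusion in
which each matrix is replaced by two random vectors. The probability
that the minimal norm solution lies in a given Borel set is shown to
be at most the probability that the auxiliary inclusion has a solution
there, weighted by a factor of the order of the square root of the
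dimension for each matrix. Each Haar matrix also contributes the
reciprocal of the sine of an angle. No potential, smoothness,
separability, or strong monotonicity is needed and, for one Gaussian
matrix, the order of the factor is optimal. This is a counterpart of
the convex Gaussian min-max theorem which compares solutions instead
of optimal values. For strongly monotone problems of dimension $N$ in
the proportional regime, we deduce that Lipschitzian statistics of the
solution agree, to order $\sqrt{(\log N)/N}$, with those of a single
resolvent evaluated at a random point. This includes linear operators
with prescribed bounded singular values and Haar singular vectors.
\end{abstract}

{\bfseries Keywords} maximal monotone operator, monotone inclusion,
parallel sum, Gordon's inequality, Haar measure, random convex program

{\bfseries Mathematics Subject Classifications (2020)}
47H05, 60B20, 60E15, 90C25.

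\section{Introduction}

Combettes and Pesquet \cite{CP} showed that a wide range of problems
in optimization and equilibrium theory fit into a single primal-dual
model, built from sums, linear compositions, and parallel sums of
monotone operators, and they gave an algorithm which splits it
completely. We ask what the point computed by such an algorithm looks
like when the linear operators are in general position. The model is
the following.

\begin{problem}\label{prob:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be Euclidean spaces. The deterministic
data are vectors $z\in\HH$ and $r_i\in\GG_i$, maximally monotone
operators $A$ on $\HH$ and $B_i$ on $\GG_i$, and monotone Lipschitzian
operators $C\colon\HH\to\HH$ and $D_i^{-1}\colon\GG_i\to\GG_i$. The
linear operators $L_i\colon\HH\to\GG_i$ are random and independent.
Describe the law of the Kuhn--Tucker points, that is, of the solutions
$(\overline x,\overline v_1,\ldots,\overline v_m)$ to
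\begin{equation}\label{e:KT}
z-\sum_{i=1}^mL_i^*\overline v_i\in A\overline x+C\overline x
\quad\text{and}\quad(\forall i\in\{1,\ldots,m\})\;\;
\overline v_i\in(B_i\infconv D_i)(L_i\overline x-r_i).
\end{equation}
\end{problem}

\begin{example}\label{ex:1}
If the monotone operators are subdifferentials and the $L_i$ are
Gaussian, we obtain the convex programs of compressed sensing and
high-dimensional regression, as well as random matrix games.
\end{example}

\begin{example}\label{ex:2}
If $A$ and the $B_i$ are normal cone operators and $D_i^{-1}=0$, we
obtain a variational inequality for $C$ under random linear
constraints. In general no objective function is attached to it.
\end{example}

\begin{example}\label{ex:3}
Let $m=1$, $C=0$, $D_1^{-1}=0$, $r_1=0$, and let $L_1=U$ be a Haar
orthogonal matrix. We obtain $z\in A\overline x+U^*B_1U\overline x$,
the sum of two nonlinear operators in general position. More
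generally, each $L_i$ may have prescribed singular values and Haar
distributed singular vectors.
\end{example}

The principal tool for Example~\ref{ex:1} is the convex Gaussian
min-max theorem \cite{Stoj,TOH,TAH}, which rests on Gordon's inequality
\cite{Gord}; see \cite{Matr} for a recent extension. It compares the
optimal value of a saddle problem containing $\scal{Lx}{v}$ with that
of the problem in which this term is replaced by
$\|x\|\scal hv-\|v\|\scal gx$, where $g$ and $h$ are Gaussian vectors.
Solutions are reached indirectly, by showing that the value
deteriorates away from a candidate set. This requires a growth
property, it typically turns an error $N^{-1/2}$ on values into an
error $N^{-1/4}$ on solutions, and discontinuous statistics call for
separate arguments \cite{CMW,MM}. In Example~\ref{ex:2} there is no
value to compare. In Example~\ref{ex:3}, the method has been adapted
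to particular programs \cite{TH}, and intersections of convex cones
are described by the kinematic formula \cite{ALMT}.

A second approach is to follow a message passing algorithm and to
prove that it converges \cite{BM}. It has been extended to
nonseparable maps \cite{BMN}, to orthogonally invariant matrices
\cite{GAK,RSF}, and to certain complementarity problems \cite{GHN}. It
yields limits of regular statistics, but no inequality between laws.

Our goal is a comparison principle for the solutions themselves which
uses nothing but monotonicity. To state its simplest case, let $m=1$,
let $L$ have independent standard Gaussian entries, and let $g\in\HH$
and $h\in\GG$ be independent standard Gaussian vectors. Consider the
system
\begin{equation}\label{e:intro}
\begin{cases}
z+\|v\|g-\scal hv\,\dfrac{x}{\|x\|}\in Ax+Cx,&\scal gx\geq0,\\[3mm]
v\in(B\infconv D)\Big(\|x\|h-\scal gx\,\dfrac{v}{\|v\|}-r\Big),
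&\scal hv\geq0,
\end{cases}
\end{equation}
where $0/\|0\|$ stands for any vector of the closed unit ball. We
prove that, for every Borel set $E$, the minimal norm solution to
\eqref{e:KT} satisfies
\begin{equation}\label{e:intro2}
\PP\big((\overline x,\overline v)\text{ exists and lies in }E\big)
\leq\sqrt{2\pi}\;\EE\Big[(\|g\|+\|h\|)\,
\one\{\text{\eqref{e:intro} has a solution in }E\}\Big].
\end{equation}
Thus any property which the solutions to \eqref{e:intro} possess with
overwhelming probability is inherited by $(\overline x,\overline v)$.
The two lines of \eqref{e:intro} communicate through four scalars
only. We also find an analogous system for Haar matrices, for which
the inequality holds with an additional angle factor.

Section~\ref{sec:2} contains notation and two lemmas. The comparison
principle is proved in Section~\ref{sec:3}. In Section~\ref{sec:4} we
derive resolvent formulas for strongly monotone problems.
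Section~\ref{sec:5} treats convex minimization and shows that the
order of the weight in \eqref{e:intro2} cannot be lowered.

\section{Notation and background}\label{sec:2}

All spaces are Euclidean, and $\widehat x=x/\|x\|$ for $x\neq0$. The
parallel sum is $B\infconv D=(B^{-1}+D^{-1})^{-1}$ and the resolvent
is $J_M=(\Id+M)^{-1}$. For a linear operator $L\colon\HH\to\GG$, we
write $S(L)\colon(x,v)\mapsto(L^*v,-Lx)$. Probability spaces are
complete, so that projections of Borel sets are events.

The following facts can be found in \cite{BC}. Let $M$ be maximally
monotone. Its sum with a continuous monotone operator defined
everywhere is maximally monotone. If $M$ is strongly monotone, it has
exactly one zero. If $M$ has a zero, then the zero of
$M+\varepsilon\Id$ converges, as $\varepsilon\downarrow0$, to the
minimal norm zero of $M$. For $\lambda>0$, the operator
$M_\lambda=M\infconv(\lambda^{-1}\Id)$ is defined everywhere,
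monotone, and $\lambda^{-1}$-Lipschitzian, and
\begin{equation}\label{e:yos}
u\in Mx\quad\Leftrightarrow\quad u=M_\lambda(x+\lambda u).
\end{equation}

We use the area formula \cite{EG} in the following form. If $F$ is
locally Lipschitzian and injective on an open set $\Omega$, with values
in the same space, then for every Borel function $\psi\geq0$,
\begin{equation}\label{e:area}
\int_{F(\Omega)}\psi(F^{-1}w)\,dw=\int_\Omega\psi(x)|\det F'(x)|\,dx.
\end{equation}
We also use concentration of measure \cite[Chapter~5]{Vers}. Let
$\varphi$ be a $1$-Lipschitzian function of $k$ independent vectors,
each of which is either $\mathcal N(0,\sigma^2\Id)$ with
$\sigma^2\leq1/n$, or uniform on the unit sphere of a space of
dimension at least $n$. Then, for a constant $c$ depending only on $k$,
\begin{equation}\label{e:conc}
(\forall u>0)\quad
\PP\big(|\varphi-\EE\varphi|>c\sqrt{u/n}\big)\leq2e^{-u}.
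\end{equation}

The first lemma rests on the orthogonality of minors, as in finite
free probability \cite{MSS}.

\begin{lemma}\label{l:det}
Let $T$ be a monotone linear operator on $\KK$, let $\HH_0$ and
$\GG_0$ be orthogonal subspaces of $\KK$ with projectors $\Pi_1$ and
$\Pi_2$, and write
$\det(T+\alpha\Pi_1+\beta\Pi_2)=\sum_{k,l}\mu_{kl}\alpha^k\beta^l$.
Then $\mu_{kl}\geq0$. Let $Z\colon\HH_0\to\GG_0$ be random, and extend
$S(Z)$ by zero to $\KK$. Then
\begin{equation}
\EE\det\big(T+S(Z)\big)=\sum_k\nu_k\mu_{kk},
\end{equation}
where $\nu_k=k!$ if $Z$ has independent standard Gaussian entries, and
$\nu_k=\binom nk^{-1}$ if $Z$ is a Haar isometry between spaces of
dimension $n$.
\end{lemma}
\begin{proof}
Take an orthonormal basis of $\KK$ containing bases of $\HH_0$ and
$\GG_0$, indexed by $I$ and $J$. Then $\mu_{kl}$ is the sum of the
principal minors of $T$ obtained by deleting $k$ indices of $I$ and
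$l$ indices of $J$. Principal submatrices of $T$ are monotone. They
have no negative eigenvalue, so their determinants are nonnegative.
Next,
\begin{equation}\label{e:minors}
\det\big(T+S(Z)\big)=\sum_{|R|=|R'|}\pm\det S(Z)_{R,R'}\,
\det T_{R^c,R'^c},
\end{equation}
with the sign $+$ when $R=R'$. A nonzero term has $R=I_1\cup J_1$ and
$R'=I_2\cup J_2$, where $I_1,I_2\subset I$, $J_1,J_2\subset J$,
$|I_1|=|J_2|$, and $|I_2|=|J_1|$. In that case
$\det S(Z)_{R,R'}=\pm\det Z_{J_2,I_1}\det Z_{J_1,I_2}$. Changing the
sign of one row or one column of $Z$ shows that the expectation
vanishes unless $R=R'$, and then the minor is $(\det Z_{J_1,I_1})^2$.
The mean square of a $k\times k$ minor is $k!$ in the Gaussian case.
In the Haar case it is $\binom nk^{-1}$, by symmetry and the
Cauchy--Binet formula.
\end{proof}

We now define the operator that will replace $S(L)$. Let
$\theta\in\{0,1\}$, $g\in\HH$, and $h\in\GG$, with $\|g\|=\|h\|=1$ if
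$\theta=1$. For $x\in\HH$ and $v\in\GG$, set
\begin{equation}
x^\circ=x-\theta\scal gx g\quad\text{and}\quad
v^\circ=v-\theta\scal hv h.
\end{equation}
If $\scal gx\geq0$ and $\scal hv\geq0$, let $\Phi(x,v)$ be the set of
all pairs
\begin{equation}\label{e:Phi}
\big(\scal hv e_1-\|v^\circ\|g,\;\scal gx e_2-\|x^\circ\|h\big),
\end{equation}
where $e_1$ is a subgradient at $x$ of the seminorm
$x\mapsto\|x^\circ\|$, and $e_2$ is a subgradient at $v$ of
$v\mapsto\|v^\circ\|$. Otherwise, let $\Phi(x,v)=\emp$. The graph of
$\Phi$ is closed, jointly in $(g,h)$.

\begin{lemma}\label{l:mon}
Let $y\in\Phi(x,v)$, let $(X,V)\in\HH\oplus\GG$, let $E_1$ and $E_2$
be subgradients of the above seminorms at $X$ and $V$, let $p,q\geq0$,
and set $Y=(pE_1-\|V^\circ\|g,\,qE_2-\|X^\circ\|h)$. Then
\begin{equation}
\scal{(x,v)-(X,V)}{y-Y}\geq
(\scal hV-p)(\|x^\circ\|-\|X^\circ\|)
+(\scal gX-q)(\|v^\circ\|-\|V^\circ\|).
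\end{equation}
In particular, $\Phi$ is monotone.
\end{lemma}
\begin{proof}
Set $\Delta_1=\|x^\circ\|-\|X^\circ\|$ and
$\Delta_2=\|v^\circ\|-\|V^\circ\|$. We have
$\scal{x-X}{e_1}\geq\Delta_1\geq\scal{x-X}{E_1}$, and likewise in
$\GG$. Hence the left-hand side is at least
\[
(\scal hv-p)\Delta_1-\scal g{x-X}\Delta_2
+(\scal gx-q)\Delta_2-\scal h{v-V}\Delta_1,
\]
which is the right-hand side.
\end{proof}

Let $\Omega$ be the open set on which $\scal gx>0$, $\scal hv>0$,
$x^\circ\neq0$, and $v^\circ\neq0$. On $\Omega$ we have
$e_1=x^\circ/\|x^\circ\|$ and $e_2=v^\circ/\|v^\circ\|$, and $\Phi$ is
smooth. With $\widetilde L=he_1^\top-e_2g^\top$, differentiation gives
\begin{equation}\label{e:jac}
\Phi(x,v)=S(\widetilde L)(x,v),\quad
\Phi'(x,v)=S(\widetilde L)+\alpha\Pi_1+\beta\Pi_2,\quad
\alpha=\frac{\scal hv}{\|x^\circ\|},\quad
\beta=\frac{\scal gx}{\|v^\circ\|}.
\end{equation}
Here $\Pi_1$ projects onto $\{x,\theta g\}^\perp\subset\HH$ and
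$\Pi_2$ projects onto $\{v,\theta h\}^\perp\subset\GG$.

\section{Main result}\label{sec:3}

We work with a monotone-plus-skew formulation, in the spirit of
\cite{BAC,CP}.

\begin{problem}\label{prob:2}
Let $\KK$ be a direct sum of Euclidean spaces, called blocks, let
$N=\dim\KK$, and let $\bM\colon\KK\to2^\KK$ be maximally monotone. For
$i\in\{1,\ldots,m\}$, let $\HH_i$ and $\GG_i$ be two distinct nonzero
blocks, and let $P_i\colon\KK\to\HH_i\oplus\GG_i$ be the canonical
projection. A block may serve for several indices. Let
$L_i\colon\HH_i\to\GG_i$, $g_i\in\HH_i$, and $h_i\in\GG_i$ be of one of
the following types, all $3m$ objects being independent.
\begin{itemize}
\item \emph{Gaussian.} The entries of $L_i$, $g_i$, and $h_i$ are
independent $\mathcal N(0,\sigma_i^2)$ variables, with $\sigma_i>0$. Set
$\theta_i=0$ and $W_i=\sqrt{2\pi}(\|g_i\|+\|h_i\|)/\sigma_i$.
\item \emph{Haar.} Here $\dim\HH_i=\dim\GG_i=d_i\geq2$, $L_i$ is a Haar
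isometry, and $g_i$ and $h_i$ are uniform unit vectors. Set
$\theta_i=1$ and $W_i=\sqrt{2\pi d_i}$.
\end{itemize}
The problem is to solve
\begin{equation}\label{e:PO}
0\in\bM\bx+\bS\bx,\quad\text{where}\quad
\bS=\sum_{i=1}^mP_i^*S(L_i)P_i.
\end{equation}
Let $\Phi_i$ be the operator \eqref{e:Phi} built from
$(\theta_i,g_i,h_i)$. The auxiliary problem is to find $\bx$ and
$\by=(y_i)_{1\leq i\leq m}$ such that
\begin{equation}\label{e:AO}
0\in\bM\bx+\sum_{i=1}^mP_i^*y_i\quad\text{and}\quad
(\forall i\in\{1,\ldots,m\})\;\;y_i\in\Phi_i(P_i\bx).
\end{equation}
\end{problem}

Problem~\ref{prob:1} with Gaussian or Haar operators is the case in
which $\HH_i=\HH$ and
\begin{equation}\label{e:M}
\bM(x,v_1,\ldots,v_m)=(Ax+Cx-z)\times
\prod_{i=1}^m\big(B_i^{-1}v_i+D_i^{-1}v_i+r_i\big).
\end{equation}
For an index $i$ of Haar type, let $\varsigma_i(\bx,\by)$ be the sine
of the angle between the $\GG_i$-components of $P_i\bx$ and $y_i$,
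with the value $0$ if one of them vanishes. For an index of Gaussian
type, let $\varsigma_i=1$. The function $\varsigma=\prod_i\varsigma_i$
is lower semicontinuous.

\begin{theorem}\label{t:1}
In Problem~\ref{prob:2}, let $\ZZ$ be the set of solutions $(\bx,\by)$
to \eqref{e:AO}, and let $W=\prod_iW_i$. When \eqref{e:PO} is
solvable, let $\overline\bx$ be its minimal norm solution and set
$\overline\by=(S(L_i)P_i\overline\bx)_{1\leq i\leq m}$. Then, for every
Borel set $E$ and every $\eta\in\left]0,1\right]$,
\begin{equation}\label{e:main}
\PP\big(\text{\eqref{e:PO} is solvable},\;
(\overline\bx,\overline\by)\in E,\;
\varsigma(\overline\bx,\overline\by)\geq\eta\big)
\leq\frac1\eta\,\EE\big[W\,\one\{\ZZ\cap E\neq\emp\}\big].
\end{equation}
If all the $L_i$ are Gaussian, then $\varsigma=1$ and one can take
$\eta=1$.
\end{theorem}
\begin{proof}
\emph{Step 1: one operator at one point.}
Fix an index $i$ and omit it. Fix $x\neq0$ and $v\neq0$, a monotone
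linear operator $T$ on $\KK$, and a Borel function $\psi\geq0$ on
$\HH\oplus\GG$. Operators on $\HH\oplus\GG$ are extended by zero to
$\KK$. We claim that
\begin{equation}\label{e:point}
\EE\Big[\varsigma\,\psi\big(S(L)(x,v)\big)\det\big(T+S(L)\big)\Big]
\leq\EE\Big[W\one_\Omega(x,v)\,\psi\big(\Phi(x,v)\big)
\det\big(T+\Phi'(x,v)\big)\Big],
\end{equation}
where $\varsigma$ is $1$ in the Gaussian case and the sine of the angle
between $Lx$ and $v$ in the Haar case. We describe both sides by means
of a triple $\omega=(\chi,a,b)$, to which we attach an operator
$L_\omega$ and subspaces $\HH_\omega$ and $\GG_\omega$.

\emph{Gaussian case.} After rescaling $T$ and $\psi$, we may assume
that $\sigma=1$. For $\chi\in\RR$, $a\perp x$, and $b\perp v$, set
\[
L_\omega=\chi\widehat v\widehat x^\top+b\widehat x^\top
-\widehat va^\top,\qquad\HH_\omega=\{x\}^\perp,\qquad
\GG_\omega=\{v\}^\perp.
\]
Then $L=L_\omega+Z$, where $\chi$, $a$, $b$, and
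$Z\colon\HH_\omega\to\GG_\omega$ are independent and standard
Gaussian. On the auxiliary side, write $g=q\widehat x+a$ and
$h=p\widehat v+b$, where $p$, $q$, $a$, and $b$ are independent and
standard Gaussian. We have $(x,v)\in\Omega$ if and only if $p,q>0$. In
that case \eqref{e:jac} holds with
\begin{equation}
\widetilde L=L_\omega,\qquad\chi=p-q,\qquad\alpha\beta=pq.
\end{equation}

\emph{Haar case.} Set $n=d-2$ and $\gamma=\int_0^\pi\sin^nt\,dt$. For
$|\chi|<\pi/2$ and unit vectors $a\perp x$ and $b\perp v$, set
$\HH_\omega=\{x,a\}^\perp$ and $\GG_\omega=\{v,b\}^\perp$. Let
$L_\omega$ vanish on $\HH_\omega$ and satisfy
\[
L_\omega\widehat x=\sin\chi\,\widehat v-\cos\chi\,b,\qquad
L_\omega a=\cos\chi\,\widehat v+\sin\chi\,b.
\]
Almost surely, $L$ determines $\omega$ through
$L\widehat x=\sin\chi\,\widehat v-\cos\chi\,b$ and
$L^*\widehat v=\sin\chi\,\widehat x+\cos\chi\,a$. Applying $L$ to the
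second identity gives $La=L_\omega a$. Hence $L=L_\omega+Z$, where $Z$
is an isometry from $\HH_\omega$ onto $\GG_\omega$. The law of $L$ is
invariant under right multiplication by isometries fixing $x$, and
under left multiplication by isometries fixing $v$. Therefore $\chi$,
$a$, and $b$ are independent, $a$ and $b$ are uniform, and $Z$ is Haar
conditionally on $\omega$. The density of $\chi$ is
$\gamma^{-1}\cos^n\chi$, and $\varsigma=\cos\chi$.

On the auxiliary side, write $g=\cos q\,\widehat x-\sin q\,a$ and
$h=\cos p\,\widehat v-\sin p\,b$. Here $p$, $q$, $a$, and $b$ are
independent, $a$ and $b$ are uniform, and $p$ and $q$ have density
$\gamma^{-1}\sin^n$ on $\left]0,\pi\right[$. We have $(x,v)\in\Omega$
if and only if $p,q<\pi/2$. In that case
$e_1=\sin q\,\widehat x+\cos q\,a$ and
$e_2=\sin p\,\widehat v+\cos p\,b$, so that
$\widetilde L\widehat x=\sin q\,h-\cos q\,e_2$ and
$\widetilde La=\cos q\,h+\sin q\,e_2$. Expanding, we find that
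\eqref{e:jac} holds with
\begin{equation}
\widetilde L=L_\omega,\qquad\chi=q-p,\qquad\alpha\beta=\cot p\cot q.
\end{equation}

\emph{Reduction to a scalar inequality.} In both cases $Zx=0$ and
$Z^*v=0$, and the projectors in \eqref{e:jac} are those onto
$\HH_\omega$ and $\GG_\omega$. Let $\mu_{kl}(\omega)\geq0$ be the
coefficients of Lemma~\ref{l:det} for these subspaces and the monotone
operator $T+S(L_\omega)$. Set
$\psi_k(\omega)=\psi(S(L_\omega)(x,v))\mu_{kk}(\omega)$. The left-hand
side of \eqref{e:point} equals
$\sum_k\nu_k\EE[\varsigma\psi_k(\omega)]$. If we discard the terms with
$k\neq l$, we see that the right-hand side is at least
$\sum_k\EE[W\one_\Omega(\alpha\beta)^k\psi_k(\omega)]$. The pair $(a,b)$
has the same law on both sides and is independent of the scalar
variables. We may therefore fix it and compare the two sums term by
term, regarding $\psi_k$ as a nonnegative function of $\chi$.

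In the Gaussian case $W\geq\sqrt{2\pi}(p+q)$. The map
$(p,q)\mapsto(\chi,\tau)=(p-q,pq)$ is a bijection from
$\left]0,+\infty\right[^2$ onto $\RR\times\left]0,+\infty\right[$ with
Jacobian $p+q$, and $p^2+q^2=\chi^2+2\tau$. Thus
\[
\iint_{p,q>0}\sqrt{2\pi}(p+q)(pq)^k\psi_k(p-q)
\frac{e^{-(p^2+q^2)/2}}{2\pi}\,dp\,dq
=\int_0^{+\infty}\tau^ke^{-\tau}d\tau
\int_\RR\psi_k(\chi)\frac{e^{-\chi^2/2}}{\sqrt{2\pi}}\,d\chi,
\]
which is $k!\,\EE\psi_k(\chi)$, as required.

In the Haar case, set $\tau=\cos p\cos q/\cos\chi$. Then
$1-\tau=\sin p\sin q/\cos\chi$ and $2\tau=1+\cos(p+q)/\cos\chi$. For
fixed $\chi$, the sum $p+q$ ranges over
$\left]|\chi|,\pi-|\chi|\right[$. Hence $(p,q)\mapsto(\chi,\tau)$ is a
bijection from $\left]0,\pi/2\right[^2$ onto
$\left]-\pi/2,\pi/2\right[\times\left]0,1\right[$, and
$\sin(p+q)\,dp\,dq=\cos\chi\,d\chi\,d\tau$. Since $\sin(p+q)\leq1$, we
obtain, for $0\leq k\leq n$,
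\begin{align*}
\iint(\cot p\cot q)^k\psi_k(q-p)\frac{(\sin p\sin q)^n}{\gamma^2}dp\,dq
&\geq\int_0^1\tau^k(1-\tau)^{n-k}d\tau
\int\psi_k(\chi)\frac{\cos^{n+1}\chi}{\gamma^2}d\chi\\
&=\frac{\nu_k\,\EE[\varsigma\psi_k(\chi)]}{(n+1)\gamma}.
\end{align*}
Finally,
$(n+1)\gamma=d\int_{-\pi/2}^{\pi/2}\cos^dt\,dt
\leq d\int_\RR e^{-dt^2/2}dt=\sqrt{2\pi d}=W$. This proves
\eqref{e:point}.

\emph{Step 2: regular problems.}
Let $\bF\colon\KK\to\KK$ be Lipschitzian and strongly monotone, and let
$\bw$ be an independent random vector with density $\varrho$. Let
$\bx_*$ solve $\bF\bx+\bS\bx=\bw$, set
$\by_*=(S(L_i)P_i\bx_*)_i$, and let $\ZZ_*$ be the solution set of
\eqref{e:AO} with $\bF-\bw$ in place of $\bM$. We claim that, for every
Borel set $O$,
\begin{equation}\label{e:reg}
\EE\big[(\varsigma\one_O)(\bx_*,\by_*)\big]\leq
\EE\big[W\one\{\ZZ_*\cap O\neq\emp\}\big].
\end{equation}
The map $\bF+\bS$ is a Lipschitzian bijection. Its derivative is
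monotone, hence has a nonnegative determinant. By \eqref{e:area} and
Tonelli's theorem, the left-hand side of \eqref{e:reg} equals
\[
\int_\KK\EE\Big[(\varsigma\one_O)\big(\bx,(S(L_i)P_i\bx)_i\big)\,
\varrho(\bF\bx+\bS\bx)\det\big(\bF'(\bx)+\bS\big)\Big]d\bx.
\]
For almost every $\bx$, the derivative $\bF'(\bx)$ exists and both
components of each $P_i\bx$ are nonzero. At such a point we apply
\eqref{e:point} for $i=1,\ldots,m$ in turn, conditionally on the
objects attached to the other indices. This is legitimate because, at
each stage, $T$ is the sum of $\bF'(\bx)$, of skew operators, and of
derivatives \eqref{e:jac} with $\alpha,\beta>0$, and is therefore
monotone. Set $\boldsymbol G=\bF+\sum_iP_i^*\Phi_iP_i$ and
$\boldsymbol\Omega=\bigcap_iP_i^{-1}(\Omega_i)$. We obtain the upper
bound
\[
\EE\bigg[W\int_{\boldsymbol\Omega}
\one_O\big(\bx,(\Phi_i(P_i\bx))_i\big)\,
\varrho(\boldsymbol G\bx)\det\boldsymbol G'(\bx)\,d\bx\bigg].
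\]
By Lemma~\ref{l:mon}, $\boldsymbol G$ is strongly monotone, hence
injective, on $\boldsymbol\Omega$. By \eqref{e:area}, the inner
integral is at most the conditional probability, given $(g_i,h_i)_i$,
that $\ZZ_*$ meets $O$. This proves \eqref{e:reg}.

\emph{Step 3: passage to the limit.}
Let $\bw_0$ be an independent standard Gaussian vector, and let
$\varepsilon\downarrow0$ along a sequence. Apply Step~2 with
$\bF=\bM_{\varepsilon^2}+\varepsilon\Id$ and $\bw=\varepsilon^2\bw_0$,
and denote the resulting objects by $\bx_\varepsilon$,
$\by_\varepsilon$, and $\ZZ_\varepsilon$.

Suppose that \eqref{e:PO} is solvable. The zero $\bx^\varepsilon$ of
$\bM+\bS+\varepsilon\Id$ converges to $\overline\bx$, and
$\bu^\varepsilon=-(\bS+\varepsilon\Id)\bx^\varepsilon
\in\bM\bx^\varepsilon$ is bounded. By \eqref{e:yos},
$(\bF+\bS)(\bx^\varepsilon+\varepsilon^2\bu^\varepsilon)
=\varepsilon^2(\bS+\varepsilon\Id)\bu^\varepsilon$. Since $\bF+\bS$ is
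$\varepsilon$-strongly monotone,
\[
\|\bx_\varepsilon-\bx^\varepsilon-\varepsilon^2\bu^\varepsilon\|
\leq\varepsilon\|\bw_0-(\bS+\varepsilon\Id)\bu^\varepsilon\|\to0.
\]
Hence $(\bx_\varepsilon,\by_\varepsilon)\to
(\overline\bx,\overline\by)$.

On the auxiliary side, if $(\bx,\by)\in\ZZ_\varepsilon$, then
$\bu=\varepsilon^2\bw_0-\varepsilon\bx-\sum_iP_i^*y_i$ belongs to
$\bM(\bx-\varepsilon^2\bu)$. The graphs of $\bM$ and $\Phi_i$ are
closed. Therefore every cluster point, as $\varepsilon\downarrow0$, of
points of $\ZZ_\varepsilon$ lies in $\ZZ$.

Let $E_0$ be a compact subset of $E\cap\{\varsigma\geq\eta\}$ and let
$O$ be a bounded open neighborhood of $E_0$. The function
$\varsigma\one_O$ is lower semicontinuous and $W$ is integrable. We
apply Fatou's lemma to the left-hand side of \eqref{e:reg} and its
reverse form to the right-hand side, and get
\[
\eta\,\PP\big(\text{\eqref{e:PO} is solvable},\;
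(\overline\bx,\overline\by)\in E_0\big)
\leq\EE\big[W\one\{\ZZ\cap\overline O\neq\emp\}\big].
\]
Since $\ZZ$ is closed, the right-hand side decreases to
$\EE[W\one\{\ZZ\cap E_0\neq\emp\}]$ as $O$ shrinks to $E_0$. Inner
regularity of finite Borel measures now gives \eqref{e:main}.
\end{proof}

\begin{remark}\label{r:1}
We comment on the statement of Theorem~\ref{t:1}.
\begin{enumerate}
\item Since $\EE W_i^2\leq4\pi N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:CS}
\EE\big[W\one\{\ZZ\cap E\neq\emp\}\big]\leq
(4\pi N)^{m/2}\,\PP(\ZZ\cap E\neq\emp)^{1/2}.
\end{equation}
\item The condition on $\varsigma$ cannot be removed. Take one Haar
operator and $\bM=\Id\times N_{\{v_0\}}$, where $N_{\{v_0\}}$ is the
normal cone operator of a point $v_0\neq0$. The second component of
$\overline y$ is $v_0$. In \eqref{e:AO} it is $v_0^\circ$, which
differs from $v_0$ almost surely.
\item\label{r:1iii}
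Arbitrary singular values are covered. In Problem~\ref{prob:1}, let
$L_i=U_i^*\Lambda_iU_i'$, where $\Lambda_i$ is deterministic and the
$U_i$, $U_i'$ are independent Haar matrices of size at least $2$. Fix
$\kappa'\geq0$, set $R_i=\kappa'\Id+S(\Lambda_i)$, and introduce
$(a_i,b_i)=R_i(U_i'x,U_iv_i)$. Then \eqref{e:KT} is equivalent to
\begin{equation}\label{e:lift}
\begin{cases}
0\in(A+C-m\kappa'\Id)x-z+\sum_iU_i'^*a_i\\
0\in(B_i^{-1}+D_i^{-1}-\kappa'\Id)v_i+r_i+U_i^*b_i\\
0\in R_i^{-1}(a_i,b_i)-(U_i'x,U_iv_i).
\end{cases}
\end{equation}
For $\kappa'=0$, this is an instance of Problem~\ref{prob:2} with $2m$
Haar operators.
\end{enumerate}
\end{remark}

\begin{remark}
The proof is related to earlier work as follows.
\begin{enumerate}
\item For $\theta=0$, $\Phi$ is the saddle operator of Gordon's
process \cite{Gord}, restricted to the region where that process is
convex-concave. We have not met the case $\theta=1$ in the literature.
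\item Step~2 is a Kac--Rice computation. The Kac--Rice formula is
applied to the asymptotics of convex empirical risks with Gaussian data
in \cite{AMS}. Dropping the absolute value of the determinant is the
formal step of Parisi and Sourlas \cite{PS}, and monotonicity makes it
exact. What drives the comparison is that the same operator $L_\omega$
occurs in both determinants.
\end{enumerate}
\end{remark}

The method also applies when the randomness sits in a skew Lipschitzian
term. The weight is then a constant.

\begin{proposition}\label{p:skew}
Let $M$ be maximally monotone on $\RR^n$, let $K$ be a skew matrix with
independent standard Gaussian entries above the diagonal, and let $g$
be a standard Gaussian vector. Set
$\Phi x=\scal gx\,\partial\|\cdot\|(x)-\|x\|g$ if $\scal gx\geq0$, and
$\Phi x=\emp$ otherwise. Let $\overline x$ be the minimal norm zero of
$M+K$. Then, for every Borel set $E$,
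\[
\PP(\overline x\text{ exists and lies in }E)\leq
2\,\PP(M+\Phi\text{ has a zero in }E).
\]
\end{proposition}
\begin{proof}
The graph of $\Phi$ is closed, and $\Phi$ is monotone by the argument
of Lemma~\ref{l:mon}. Steps~2 and~3 therefore apply once
\eqref{e:point} is established with $W=2$. Fix $x\neq0$ and let $\Pi$
project onto $\{x\}^\perp$. For $a\perp x$, set
$K_a=\widehat xa^\top-a\widehat x^\top$. Then $K=K_a+Z$, where $a$ is
standard Gaussian and $Z$ is an independent skew Gaussian matrix on
$\{x\}^\perp$. If $g=q\widehat x+a$ with $q>0$, then $\Phi x=K_ax$ and
$\Phi'(x)=K_a+q\Pi$. Write $\det(T+K_a+q\Pi)=\sum_k\mu_kq^k$, where
$\mu_k\geq0$. Expand $\det(T+K_a+Z)$ as in \eqref{e:minors}.
Conjugating $Z$ by diagonal sign matrices shows that only its principal
minors contribute to the mean. A principal minor of odd order $k$ is
zero. One of even order $k$ is a squared Pfaffian, with mean $(k-1)!!$.
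In both cases the mean is $\EE q^k\leq2\,\EE[q^k\one\{q>0\}]$, which
gives \eqref{e:point}.
\end{proof}

The constant $2$ is optimal. Let $M$ be the normal cone operator of the
unit simplex. Almost surely, a zero of $M+\Phi$ has support
$\{j\mid g_j>0\}$. Thus each set is the support of $\overline x$ with
probability at most $2^{1-n}$. By \cite{Bran}, this is the exact
probability for every set of odd cardinality.

\section{Resolvent formulas}\label{sec:4}

We now replace the $4m$ random scalars of \eqref{e:AO} by deterministic
ones. Given numbers $\alpha_i,\beta_i,s_i,t_i\geq0$, set
\begin{equation}\label{e:Psi}
\Psi_i(x,v)=(\alpha_ix,\beta_iv)
-(1+\theta_i\alpha_i\beta_i)(t_ig_i,s_ih_i).
\end{equation}
If $\bM$ is strongly monotone, let $\bX$ be the zero of
$\bM+\sum_iP_i^*\Psi_iP_i$, and write $(X_i,V_i)=P_i\bX$. Set
$\widetilde X_i=X_i-\theta_i\beta_it_ig_i$ and
$\widetilde V_i=V_i-\theta_i\alpha_is_ih_i$, and denote the $L^2$ norm
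of a random vector by $\|\cdot\|_2$. The parameters are to satisfy, for
every $i$,
\begin{equation}\label{e:sys}
\EE\scal{g_i}{X_i}=\beta_it_i,\quad
\EE\scal{h_i}{V_i}=\alpha_is_i,\quad
\|\widetilde X_i\|_2=s_i,\quad\|\widetilde V_i\|_2=t_i.
\end{equation}

\begin{theorem}\label{t:2}
In Problem~\ref{prob:2}, let $\kappa\in\left]0,1\right]$. Suppose that
$\bM$ is $\kappa$-strongly monotone, that $\sigma_i^2\leq1/(\kappa N)$
for indices of Gaussian type, and that $d_i\geq\kappa N$ for indices of
Haar type. Set $\rho=\|J_{\bM}0\|$. Then the following hold.
\begin{enumerate}
\item\label{t:2i} System \eqref{e:sys} has a solution, and all its
solutions yield the same random vector $\bX$.
\item\label{t:2ii} There exists $c$, depending only on $\kappa$ and
$m$, such that for every $1$-Lipschitzian function
$\varphi\colon\KK\to\RR$ and every $u$ with $\log N\leq u\leq N/(40m)$,
\begin{equation}\label{e:rate}
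\PP\Big(|\varphi(\overline\bx)-\EE\varphi(\bX)|
>c\rho\sqrt{u/N}\Big)\leq ce^{-u}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Below, $c$ denotes various constants depending only on $\kappa$ and
$m$. Set $\bY=\sum_iP_i^*\Psi_i(P_i\bX)$, so that $-\bY\in\bM\bX$. We
omit the index $i$ in computations involving a single index. Note that
$\Psi(X,V)=(\alpha\widetilde X-tg,\beta\widetilde V-sh)$. If $\theta=1$,
the first two equations in \eqref{e:sys} say that
$\widetilde X\perp g$ and $\widetilde V\perp h$ in $L^2$.

\ref{t:2i}: Let $\Delta$ denote the difference between two solutions.
By the Cauchy--Schwarz inequality,
$\EE\scal{\Delta X}{\Delta(\alpha\widetilde X)}
=\EE\scal{\Delta\widetilde X}{\Delta(\alpha\widetilde X)}
\geq\Delta s\,\Delta(\alpha s)$. Moreover,
$\EE\scal{\Delta V}{h}\Delta s=\Delta s\,\Delta(\alpha s)$. Together
with the symmetric relations, this gives
$\EE\scal{\Delta\bX}{\Delta\bY}\geq0$. Strong monotonicity of $\bM$
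forces $\Delta\bX=0$.

If $\rho=0$, the zero parameters solve \eqref{e:sys} and
$\overline\bx=\bX=0$. Otherwise, replacing $\bM$ by
$\rho^{-1}\bM(\rho\,\cdot)$, we assume henceforth that $\rho=1$.

By strong monotonicity, $\bX\in L^2$ depends continuously on the
parameters. Suppose that $t>0$, and let $X^-$ be the value of $X$ when
$g$ alone is replaced by $-g$. Monotonicity yields
$(\kappa+\alpha)\|X-X^-\|^2\leq2(1+\theta\alpha\beta)t\scal g{X-X^-}$.
Since $\EE\scal g{X-X^-}=2\EE\scal gX$, it follows that
\begin{equation}\label{e:box}
0\leq\frac{\EE\scal gX}{t}\leq
\frac{1+\theta\alpha\beta}{\kappa+\alpha}\,\EE\|g\|^2\leq\kappa^{-2}
\quad\text{whenever}\quad\beta\leq\kappa^{-2}.
\end{equation}
The symmetric bound holds for $\EE\scal hV/s$. Let
$0<\varepsilon\leq1\leq R$, and let $\operatorname{pr}$ be the projector
onto $[\varepsilon,R]$. By \eqref{e:box} and Brouwer's theorem, the map
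given for each index by
\[
(\alpha,\beta,s,t)\mapsto\big(\EE\scal hV/s,\;\EE\scal gX/t,\;
\operatorname{pr}\|\widetilde X\|_2,\;
\operatorname{pr}\|\widetilde V\|_2\big)
\]
has a fixed point in $([0,\kappa^{-2}]^2\times[\varepsilon,R]^2)^m$. At
that point,
\[
\EE\scal\bX\bY=\sum_i\Big(\alpha_i\big(\|\widetilde X_i\|_2^2-s_i^2\big)
+\beta_i\big(\|\widetilde V_i\|_2^2-t_i^2\big)\Big)\geq-c
\quad\text{and}\quad\|\EE\bY\|\leq c\|\bX\|_2.
\]
The vector $\bx_0=J_{\bM}0$ satisfies $-\bx_0\in\bM\bx_0$. Hence
\[
\kappa\|\bX-\bx_0\|_2^2\leq\EE\scal{\bX-\bx_0}{\bx_0-\bY}
\leq c(1+\|\bX\|_2).
\]
Thus $\|\bX\|_2\leq c$, independently of $\varepsilon$ and $R$. Since
$\|\widetilde X\|_2$ and $\|\widetilde V\|_2$ do not exceed
$\|\bX\|_2$, the upper truncation is inactive when $R$ is a large
constant. Letting $\varepsilon\downarrow0$ along a subsequence, we
obtain a solution to \eqref{e:sys} whose parameters, as well as
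$\|\bX\|_2$, are at most $c$.

\ref{t:2ii}: We use the solution just found. In order to control
$\varsigma$, we first perturb the problem slightly. Set
$\lambda=N^{-1/2}$ and $\bF=(\bM-\kappa\Id)_\lambda+\kappa\Id$. By
\eqref{e:yos},
\begin{equation}\label{e:shift}
\bu\in\bM\bx\;\text{ and }\;\bx'=\bx+\lambda(\bu-\kappa\bx)
\quad\Rightarrow\quad\bF\bx'=\bu+\kappa(\bx'-\bx).
\end{equation}
Let $\bw\sim\mathcal N(0,N^{-2}\Id)$ be independent of everything else,
let $\bx_*$ solve $\bF\bx+\bS\bx=\bw$, and set
$\by_*=(S(L_i)P_i\bx_*)_i$. By the standard bounds on Gaussian vectors
and matrices \cite[Theorem~4.4.5]{Vers}, the event
$\mathcal A=\{\|\bw\|\leq c\lambda,\;\|\bS\|\leq c\}$ has probability at
least $1-ce^{-N}$. On $\mathcal A$ we have
$\kappa\|\overline\bx-\bx_0\|\leq\|\bS\bx_0-\bx_0\|\leq c$. Hence
\eqref{e:shift} and strong monotonicity give
\begin{equation}\label{e:close}
\|\bx_*-\overline\bx\|\leq c\lambda\quad\text{and}\quad
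\|\bx_*\|\leq c\quad\text{on }\mathcal A.
\end{equation}

\emph{The angles.} Condition on $(L_i)_i$ with $\|\bS\|\leq c$. The
operator $\bF+\bS$ is $\kappa$-strongly monotone and
$c\sqrt N$-Lipschitzian, so its inverse is $1/(cN)$-strongly monotone.
Fix a Haar index and write $(x,v)=P\bx_*$. Let $\xi\in\RR^4$ consist of
the first two coordinates of $Lx$ and the first two coordinates of $v$.
These are the coordinates of the projection of $\bx_*$ onto a
four-dimensional subspace. Fix the component of $\bw$ orthogonal to
that subspace. Then $\xi$ is a $1/(cN)$-strongly monotone function of
the remaining component, whose density is at most $N^4$. Thus $\xi$
has density at most $cN^8$. On $\mathcal A$, the inequality
$\varsigma_i<\epsilon$ implies $\|\xi\|\leq c$ and
$|\xi_1\xi_4-\xi_2\xi_3|\leq c\epsilon$. The set so defined has volume
at most $c\sqrt\epsilon$, as one sees by treating the region
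$|\xi_1|\leq\sqrt\epsilon$ separately. Taking $\epsilon=e^{-18u}$ and
using $N\leq e^u$, we get
\begin{equation}\label{e:angle}
\PP\big(\mathcal A\cap\{\varsigma(\bx_*,\by_*)<e^{-18mu}\}\big)
\leq ce^{-u}.
\end{equation}

\emph{The auxiliary problem.} Set
$\delta=\sqrt{40mu/N}\in[\lambda,1]$. The vector $\bX$ is a
$c$-Lipschitzian function of $(g_i,h_i)_i$. Apply \eqref{e:conc} to
$\varphi(\bX)$ and to the norms of $\bX$, $g$, $h$, $\widetilde X$,
$\widetilde V$, $X\pm g$, and $V\pm h$. The mean of each norm differs
from the corresponding $L^2$ norm by at most $c\lambda$. By
polarization and \eqref{e:sys}, there is an event $\mathcal B$ of
probability at least $1-ce^{-40mu}$ on which these norms are at most
$c$, and the numbers
\begin{equation}\label{e:dev}
\varphi(\bX)-\EE\varphi(\bX),\quad\scal gX-\beta t,\quad
\scal hV-\alpha s,\quad\|X^\circ\|-s,\quad\|V^\circ\|-t
\end{equation}
are at most $c\delta$ in absolute value. We have used here the identity
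$X^\circ-\widetilde X=\theta(\beta t-\scal gX)g$.

Work on $\mathcal B$. Set $\bX'=\bX-\lambda(\bY+\kappa\bX)$,
$(X',V')=P\bX'$, and
\[
Y'=\big(\alpha X'^\circ-\|V'^\circ\|g,\;
\beta V'^\circ-\|X'^\circ\|h\big).
\]
Then $\|\bX'-\bX\|\leq c\delta$. By \eqref{e:shift} and \eqref{e:dev},
the quantities
\[
\Big\|\bF\bX'+\sum_iP_i^*Y_i'\Big\|,\quad
\big|\scal h{V'}-\alpha\|X'^\circ\|\big|,\quad
\big|\scal g{X'}-\beta\|V'^\circ\|\big|
\]
are at most $c\delta$. Suppose that $\|\bw\|\leq c\lambda$, and let
$(\bx,\by)$ solve \eqref{e:AO} with $\bF-\bw$ in place of $\bM$.
Lemma~\ref{l:mon}, with $p=\alpha\|X'^\circ\|$ and
$q=\beta\|V'^\circ\|$, gives
\begin{align*}
\kappa\|\bx-\bX'\|^2&\leq\scal{\bx-\bX'}{\bF\bx-\bF\bX'}\\
&\leq c\delta\|\bx-\bX'\|-\sum_i\scal{P_i(\bx-\bX')}{y_i-Y_i'}
\leq c\delta\|\bx-\bX'\|.
\end{align*}
Hence there is a constant $c_1$ such that, on $\mathcal B$, no
auxiliary solution lies in the set
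$E=\{(\bx,\by)\mid|\varphi(\bx)-\EE\varphi(\bX)|>c_1\delta\}$.

\emph{Conclusion.} Apply Theorem~\ref{t:1} and \eqref{e:CS} to
$\bF-\bw$, conditionally on $\bw$. This gives
\[
\PP\big(\mathcal A\cap\{(\bx_*,\by_*)\in E,\;
\varsigma(\bx_*,\by_*)\geq e^{-18mu}\}\big)
\leq ce^{18mu}N^{m/2}e^{-20mu}\leq ce^{-u}.
\]
Combining this with \eqref{e:close} and \eqref{e:angle} proves
\eqref{e:rate}.
\end{proof}

For Problem~\ref{prob:1} with Gaussian operators, \eqref{e:M} shows that
the components of $\bX$ are
\begin{equation}
X=\Big(A+C+\sum_i\alpha_i\Id\Big)^{-1}\Big(z+\sum_it_ig_i\Big),\qquad
V_i=\big(B_i\infconv D_i\infconv(\beta_i\Id)^{-1}\big)(s_ih_i-r_i).
\end{equation}
Under the hypotheses of Theorem~\ref{t:2}, a Gaussian composition
therefore acts, up to noise, as a sum with a multiple of the identity
on the primal side and as a parallel sum on the dual side. Here is the
corresponding statement for prescribed singular values.

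\begin{corollary}\label{c:1}
In Problem~\ref{prob:1}, let $\kappa\in\left]0,1\right]$ and let $L_i$
be as in Remark~\ref{r:1}\ref{r:1iii}, with $\|\Lambda_i\|\leq1/\kappa$.
Suppose that $A+C$ and the operators $B_i^{-1}+D_i^{-1}$ are
$\kappa$-strongly monotone, and that the dimensions of $\HH$ and $\GG_i$
lie in $[\kappa n,n]$. Set $\rho=\|J_{\bM}0\|$, with $\bM$ as in
\eqref{e:M}. Let $g_i\in\HH$ and $h_i\in\GG_i$ be independent uniform
unit vectors. Then there exist $\alpha,\beta_i>-\kappa$ and
$\tau_i,\tau_i'\geq0$ such that the vectors
\[
X=(A+C+\alpha\Id)^{-1}\Big(z+\sum_i\tau_ig_i\Big),\qquad
V_i=(B_i^{-1}+D_i^{-1}+\beta_i\Id)^{-1}(\tau_i'h_i-r_i)
\]
have the following property. For some $c$ depending only on $\kappa$
and $m$, every $1$-Lipschitzian function $\varphi$, and every $u$ with
$c\log n\leq u\leq n/c$,
\[
\PP\Big(|\varphi(\overline x,\overline v_1,\ldots,\overline v_m)
-\EE\varphi(X,V_1,\ldots,V_m)|>c\rho\sqrt{u/n}\Big)\leq ce^{-u}.
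\]
The parameters are obtained from the system \eqref{e:sys} attached to
\eqref{e:lift} with $\kappa'=\kappa/(m+1)$.
\end{corollary}
\begin{proof}
The deterministic operators in the first two lines of \eqref{e:lift}
are $\kappa'$-strongly monotone, and $R_i^{-1}$ is
$\kappa'/(\kappa'^2+\kappa^{-2})$-strongly monotone. The graph of their
product contains a point of norm at most $c\rho$, so its resolvent at
$0$ has norm at most $c\rho$. Apply Theorem~\ref{t:2} to
\eqref{e:lift}, and read off the components $x$ and $v_i$ from
\eqref{e:Psi}.
\end{proof}

\begin{remark}
Corollary~\ref{c:1} is a nonasymptotic version, for nonseparable and
nonvariational problems, of the descriptions obtained by message
passing in \cite{GAK,RSF}. In Example~\ref{ex:3}, suppose that $A$ and
$B_1$ are symmetric positive definite matrices and that $s,t>0$. The
first two equations of \eqref{e:sys} then become
\[
\frac1d\operatorname{tr}(A+\alpha\Id)^{-1}
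=\frac1d\operatorname{tr}(B_1+\beta^{-1}\Id)^{-1}
=\frac1{\alpha+\beta^{-1}}.
\]
These are the subordination equations of free additive convolution
\cite{Bian}, of which \eqref{e:sys} is thus a nonlinear extension.
\end{remark}

\section{Minimization problems}\label{sec:5}

For subdifferentials, the auxiliary problem replaces the graph of each
$L_i$ by a convex cone.

\begin{problem}\label{prob:3}
Let $f$ and $\ell_i$ be proper lower semicontinuous convex functions on
$\HH$ and $\GG_i$. They may incorporate the smooth terms, shifts, and
infimal convolutions of \cite[Section~4]{CP}. Let $L_i$, $g_i$, and
$h_i$ be as in Problem~\ref{prob:2}, with $\HH_i=\HH$. Consider the
problem
\begin{equation}\label{e:min}
\underset{x\in\HH}{\text{minimize}}\;\;f(x)+\sum_{i=1}^m\ell_i(L_ix),
\end{equation}
together with
\begin{equation}\label{e:minaux}
\text{minimize}\;\;f(x)+\sum_{i=1}^m\ell_i(w_i)\quad\text{subject to}
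\quad(\forall i\in\{1,\ldots,m\})\;\;(x,w_i)\in\mathcal C_i,
\end{equation}
where
\[
\mathcal C_i=\big\{(x,sh_i+b)\;\big|\;\|x^\circ\|\leq s,\;b=b^\circ,\;
\|b\|\leq\scal{g_i}x\big\}.
\]
In the Haar case, $\mathcal C_i$ is described by the two inequalities
$\|x^\circ\|\leq\scal{h_i}w$ and $\|w^\circ\|\leq\scal{g_i}x$.
\end{problem}

\begin{theorem}\label{t:3}
In Problem~\ref{prob:3}, suppose that \eqref{e:min} almost surely has a
Kuhn--Tucker point, and let
$(\overline x,\overline v_1,\ldots,\overline v_m)$ be the one of
minimal norm. Let $\varsigma$ be the product, over the Haar indices, of
the sines of the angles between $L_i\overline x$ and $\overline v_i$.
Then, for every Borel set $E$ and every $\eta\in\left]0,1\right]$,
\[
\PP\big((\overline x,L_1\overline x,\ldots,L_m\overline x)\in E,\;
\varsigma\geq\eta\big)\leq\frac1\eta\,
\EE\big[W\one\{\text{\eqref{e:minaux} has a minimizer in }E\}\big].
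\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:1} with
$\bM=\partial f\times\prod_i(\partial\ell_i)^{-1}$. Take a solution to
\eqref{e:AO} and write $y_i=(u_i,-w_i)$. It is enough to show that
$(x,w_1,\ldots,w_m)$ solves \eqref{e:minaux}. We have
$-\sum_iu_i\in\partial f(x)$ and $v_i\in\partial\ell_i(w_i)$. By
\eqref{e:Phi}, $(x,w_i)\in\mathcal C_i$ and
$\scal{v_i}{w_i}=\scal{u_i}x$. For every
$(x',w_i')=(x',sh_i+b)\in\mathcal C_i$,
\[
\scal{v_i}{w_i'}\geq\|x'^\circ\|\scal{h_i}{v_i}
-\|v_i^\circ\|\scal{g_i}{x'}\geq\scal{u_i}{x'}.
\]
By the subgradient inequalities, the objective at any feasible point
exceeds its value at $(x,w_1,\ldots,w_m)$ by at least
$\sum_i(\scal{v_i}{w_i'}-\scal{u_i}{x'})\geq0$.
\end{proof}

We close with two linear programs, in which $m=1$ and $L$ has standard
Gaussian entries. Below, $c$ denotes absolute constants. The first
shows how Theorem~\ref{t:1} handles a discontinuous statistic without
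any strong monotonicity. The $n\times n$ game with payoff matrix $L$
almost surely has a unique equilibrium, and its two strategies have
supports of the same size $Z_n$. Jonasson \cite{Jona} proved that
$\EE Z_n\sim n/2$ and that $0.1n<Z_n<0.9n$ with probability tending
to~$1$.

\begin{proposition}
For $n\geq2$ and $u\geq\log n$, we have
$\PP(|Z_n-n/2|>c\sqrt{nu})\leq ce^{-u}$.
\end{proposition}
\begin{proof}
Let $\bM$ be the normal cone operator of the product of two unit
simplices. For a solution to \eqref{e:AO}, set
$p=\scal h{\widehat v}\geq0$ and $q=\scal g{\widehat x}\geq0$. The
vectors $g-p\widehat x$ and $h-q\widehat v$ are normal to the simplex
at $x$ and $v$. Hence there are real numbers $\lambda$ and $\lambda'$
such that
\[
p\widehat x=(g-\lambda)_+,\quad q\widehat v=(h-\lambda')_+,\quad
q-p=\lambda\|\widehat x\|_{\ell^1},\quad
p-q=\lambda'\|\widehat v\|_{\ell^1}.
\]
One of them is nonpositive, say $\lambda'$; the other case is
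symmetric. Then
\[
\|h_+\|^2+2|\lambda'|\,\|h_+\|_{\ell^1}\leq q^2\leq\|g_+\|^2.
\]
We may assume that $u\leq n/c$, since the claim is otherwise trivial. By
Bernstein's inequality, outside an event of probability $ce^{-3u}$ we
have $\|h_+\|_{\ell^1}\geq n/4$ and
$\|g_+\|^2-\|h_+\|^2\leq c\sqrt{nu}$. Then $q>0$ and
$|\lambda'|\leq c\sqrt{u/n}$. The support of $v$ thus lies between
$\{j\mid h_j>0\}$ and $\{j\mid h_j>-c\sqrt{u/n}\}$. By Hoeffding's
inequality, both sets have cardinality within $c\sqrt{nu}$ of $n/2$,
outside another event of probability $ce^{-3u}$. Now let $E$ be the set
on which both support sizes differ from $n/2$ by more than
$c\sqrt{nu}$. Theorem~\ref{t:1} and \eqref{e:CS} give the bound
$c\sqrt n\,e^{-3u/2}\leq ce^{-u}$.
\end{proof}

The second program shows that the weight in \eqref{e:intro2} cannot be
replaced by $o(\sqrt N)$.

\begin{proposition}
Let $n\geq2$, $\HH=\RR\times\RR^{2n}$, and $\GG=\RR^n$. Consider the
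minimization of $\sum_{j=1}^{2n}|x_j|$ subject to $x_0=1$ and $Lx=0$.
Let $E$ be the set on which exactly $n$ of $x_1,\ldots,x_{2n}$ are
nonzero. Then $(\overline\bx,\overline\by)\in E$ almost surely, whereas
$\PP(\ZZ\cap E\neq\emp)\leq c/\sqrt n$.
\end{proposition}
\begin{proof}
Let $f$ be the objective plus the indicator function of $\{x_0=1\}$, so
that $\bM=\partial f\times0$. The program is almost surely feasible,
hence has Kuhn--Tucker points. Almost surely, column $0$ of $L$ is not
spanned by $n-1$ other columns, and no $n+1$ distinct columns can be
signed so as to lie on a hyperplane $\{\scal\cdot v=1\}$. The first
fact shows that $\overline x$ has at least $n$ nonzero entries besides
$\overline x_0$, and the second that it has at most $n$.

Now take a solution to \eqref{e:AO} in $E$. Then $v\neq0$, since
otherwise $x$ would minimize $f$. The dual equation reads
$\scal gx\widehat v=\|x\|h$. It gives $\widehat v=\widehat h$ and
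$\scal g{\widehat x}=\|h\|$. Set $\lambda=1/\|v\|$ and write
$\|h\|\widehat x=(a,b)$, with $a>0$ and $b\in\RR^{2n}$. The primal
inclusion gives $b_j=\operatorname{sign}(g_j)(|g_j|-\lambda)_+$.
Therefore
\[
a^2+\|b\|^2=\|h\|^2=\scal g{(a,b)}
=g_0a+\|b\|^2+\lambda\|b\|_{\ell^1},
\]
so that $a=g_0/2+\sqrt{g_0^2/4+\lambda\|b\|_{\ell^1}}$. Thus
$\|h\|^2=F(\lambda)$, where the function $F=a^2+\|b\|^2$ depends only
on $g$. Moreover, $\lambda$ lies in the interval $I$ between the $n$th
and $(n+1)$th largest of $|g_1|,\ldots,|g_{2n}|$.

On $I$, the derivatives of $\lambda\|b\|_{\ell^1}$ and $\|b\|^2$ are
bounded by $\|g\|_{\ell^1}$ and $2\|g\|_{\ell^1}$, and $a^2$ is a
$2$-Lipschitzian function of $\lambda\|b\|_{\ell^1}$. Hence $F(I)$ has
length at most $4\|g\|_{\ell^1}|I|$. The hazard rate of $|g_j|$ is at
least $\sqrt{2/\pi}$, so R\'enyi's representation of order statistics
gives $\EE|I|^2\leq c/n^2$. Finally, $\|h\|^2$ is independent of $g$
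and has density at most $c/\sqrt n$. Altogether,
$\PP(\ZZ\cap E\neq\emp)\leq cn^{-1/2}\EE[\|g\|_{\ell^1}|I|]
\leq c/\sqrt n$.
\end{proof}

\end{document}
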